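# On the Cost of Removing a Tree from a Random Forest: A Worst-Case Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** A random forest classifier predicts by an unweighted vote among decision trees. Akutsu, Melkman and Takasu (2023) showed that a constant number of trees can be removed from any two-class forest at polynomial cost in size, provided that a small error is tolerated. They asked whether this can be done without error. We show that it cannot. For every $r\ge 8$ and every large odd $n$, there is a two-class forest of $n$ trees with at most $r$ leaves each such that every equivalent forest of $T<n$ trees has $r^{\Omega(n/\sqrt T)}$ leaves. With many classes and $r\ge n^2$, removing even one tree can require $r^{\Omega(n/\log^3 n)}$ leaves. Up to a polylogarithmic factor in the exponent, this is the cost of merging the whole forest into a single tree. Both bounds follow from a rigidity theorem for integer-valued polynomials of low degree. We also show that for two classes and error of order $1/n$, the optimal exponent is $\min\{n,(n/T)^2\}$ up to a logarithmic factor.

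## 1 Introduction

### 1.1 Voting forests

A random forest (Breiman, 2001) classifies an input by letting each of its decision trees cast one vote. The number of trees determines how many decision paths must be evaluated to make a prediction, and how many must be inspected to explain it. It is therefore common to replace a fitted ensemble by one with fewer members.

Early pruning methods accept some change in the predictions (Margineantu and Dietterich, 1997). More recent methods preserve every prediction, either by building one equivalent tree (Vidal and Schiffer, 2020) or by selecting and reweighting trees (Emine et al., 2025).

### 1.2 Lossless compression and its significance

A compressed model that agrees with the original on all inputs inherits every guarantee established for the original's predictions. Such a model always exists, because $n$ trees with $r$ leaves each can be stacked into one tree with at most $r^n$ leaves. One might hope that a modest reduction, say from $n$ trees to $n-2$, is much cheaper.

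Akutsu et al. (2023) gave two pieces of evidence for this hope. First, if each tree queries a single feature, then a constant number of trees can be removed at polynomial cost. Second, two trees can be removed from any two-class forest with error $2^{-k}$ under a given distribution, using trees of size $r^{O(k)}$. In their Section 6, they left the following problem open.

> Can every forest of $n$ trees be represented without error by $n-c$ trees of polynomial size, when $c$ is a constant?

### 1.3 Prior theoretical work

Komusiewicz et al. (2023) showed that an exponential cost is unavoidable when the target is a single tree. Kumano and Akutsu (2022) proved that $T$ trees need $\Omega\big((2^n/\sqrt n)^{2/(T+1)}\big)$ nodes to represent the majority of $n$ bits. The exponent here is of order $n/T$, so this bound is only polynomial once $T\ge n/\log n$.

A related literature expresses majority as a majority of smaller majorities (Kulikov and Podolskii, 2019; Engels et al., 2020; Hrubeš et al., 2019). Those lower bounds concern voters that are threshold functions of fixed sets of inputs. Lecomte et al. (2022) allow arbitrary functions of $k$ fixed inputs and an arbitrary rule for combining them, in which case $O((n/k)\log k)$ voters suffice. In our problem the voters choose their queries adaptively, compute arbitrary functions of the answers, and may number $n-1$.

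The closest antecedent of our method is the work of Hrubeš et al. (2019), who applied a lemma of Hegedűs (2010) to depth-two circuits. Large primes were also used by von zur Gathen and Roche (1997) and Cohen et al. (2017) to study univariate integer-valued polynomials of small range.

### 1.4 Main contributions

- *A negative answer to the open problem.* For two classes, lossless compression to any $T<n$ trees can require size $r^{\Omega(n/\sqrt T)}$. This is $2^{\Omega(\sqrt n)}$ even when the original trees have depth three (Theorem 3.1).
- *A nearly optimal bound for many classes.* Removing a single tree can require size $r^{\Omega(n/\log^3 n)}$, whereas size $r^n$ suffices to remove all but one (Theorem 3.2).
- *A rigidity theorem.* Both results rest on a criterion under which an integer-valued polynomial that changes sign between two adjacent layers of the cube must be exactly linear (Proposition 4.1).
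- *The exponent for lossy compression.* For two classes and error of order $1/n$, we give upper and lower bounds whose exponents agree up to a factor $O(\log n)$ (Theorems 3.3 and 5.1).

We do not determine the exact exponent for lossless compression with two classes. Section 6 describes the gap. All proofs are in the appendices.

## 2 Forests and their compression

### 2.1 Trees and forests

Features are binary, and the classes are $0,1,\dots,C-1$. A *decision tree* queries one feature at each internal node and has a class at each leaf. A *forest* is a tuple of trees. The *size* of a tree or a forest is its total number of leaves.

Let $V_c(z)$ be the number of trees that output $c$ on input $z$. The forest predicts the smallest $c$ that maximizes $V_c(z)$. For $C=2$ and an odd number of trees, this is the model of Akutsu et al. (2023).

Two forests with the same features and classes are *equivalent* if their predictions agree on every input. The *error* of one with respect to the other, under a distribution on inputs, is the probability that they disagree. The trees of a compressed forest may be unrelated to the original trees. Logarithms are natural unless a base is given.

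### 2.2 Query forests

One way to build a new tree is to evaluate some of the old trees in sequence. To model this, let a *query tree* be a tree on inputs $x\in\{0,\dots,C-1\}^n$ whose internal nodes read one coordinate and branch $C$ ways. We assume that no path reads a coordinate twice.

A *query forest* is a tuple of query trees that votes as above. Its *depth* is the largest depth of its trees. It *computes plurality* if, for every $x$, it predicts the smallest of the most frequent entries of $x$. For $C=2$ and odd $n$, this is the majority function.

Suppose that a query forest of $T$ trees and depth $d$ computes plurality. Substitution then turns any $n$ trees of size at most $r$ into an equivalent forest of $T$ trees of size at most $r^d$. For the next family of forests, there is essentially no better method.

### 2.3 The address forest

Let $q\ge4$ be a power of two, let $b=\lceil\log_2 C\rceil$, and fix a surjection from $\{0,1\}^b$ to the classes. A *block* of features consists of $\log_2 q$ address bits and $q$ cells of $b$ bits each. Its tree reads the address, reads the addressed cell, and outputs the class encoded there. This tree has $q2^b$ leaves. The *address forest* $\mathfrak A(n,q,C)$ consists of $n$ such trees on disjoint blocks.

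**Proposition 2.1 (From size to depth).**

1. *If a forest of $T$ trees and size $S$ is equivalent to $\mathfrak A(n,q,C)$, then some query forest of $T$ trees and depth at most $\log S/\log(q/2)$ computes plurality.*
2. *For every distribution $\mu$ on $\{0,\dots,C-1\}^n$, there is a distribution $\nu$ on the features with the following property. If a forest of $T$ trees and size $S$ has error at most $\delta$ with respect to $\mathfrak A(n,q,C)$ under $\nu$, then some query forest of $T$ trees and depth at most $\log(3S)/\log(q/2)$ differs from plurality with probability at most $3\delta$ under $\mu$.*

The proof is a standard use of random restrictions.

## 3 Size lower bounds for compressed forests

### 3.1 Lower bound for two classes

Our first result answers the question of Akutsu et al. (2023).

**Theorem 3.1 (Lower bound for two classes).** *There is an absolute constant $n_0$ such that the following holds for every odd $n\ge n_0$ and every $r\ge8$. There is a two-class forest of $n$ trees, each of size at most $r$, for which every equivalent forest of $T<n$ trees has size at least*
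$$r^{\,n/(44\sqrt T)}.$$

For $r=8$, the hard instance consists of $n$ trees of depth three on $6n$ features. Every equivalent forest with fewer trees contains a tree with $2^{\Omega(\sqrt n)}$ leaves.

### 3.2 Nearly optimal lower bound for many classes

With more classes, the exponent becomes almost linear.

**Theorem 3.2 (Lower bound for many classes).** *There are absolute constants $n_0$ and $c_0>0$ such that the following holds for every $n\ge n_0$ and $r\ge n^2$. There is a forest of $n$ trees, each of size at most $r$, with at most $n/\log^3 n$ classes, for which every equivalent forest of fewer than $n$ trees has size at least*
$$r^{\,c_0 n/\log^3 n}.$$

Taking $T$ copies of the stacked tree gives an equivalent forest of size at most $Tr^n$. Theorem 3.2 therefore determines the exponent up to a factor $O(\log^3 n)$ for every $T$ from $1$ to $n-1$.

### 3.3 Lower bound for few trees

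The next bound is stronger than Theorem 3.1 when $T$ is much smaller than $n^{2/3}$, and it tolerates error.

**Theorem 3.3 (Lower bound for few trees).** *For every odd $n$ and every $r\ge8$, there are a two-class forest of $n$ trees of size at most $r$ and a distribution $\nu$ with the following property. Every forest of $T<n$ trees with error at most $1/(12n)$ under $\nu$ has size at least*
$$\tfrac13\, r^{\,n^2/(4n+16T^2)}.$$

In particular, the worst-case size is $r^{\Theta(n)}$ whenever $T=O(\sqrt n)$.

**Remark 3.4 (Other features and other voting rules).** The lower bounds also hold for trees with axis-aligned splits on real features, since these restrict to Boolean trees on binary inputs. Theorems 3.1 and 3.2 do rely on the votes being unweighted. For votes $\sigma_i\in\{-1,1\}$, the identity
$$\sigma_1+\sigma_2+\sigma_3=2\operatorname{sign}(\sigma_1+\sigma_2+\sigma_3)+\sigma_1\sigma_2\sigma_3$$
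replaces three trees by two weighted trees of size at most $r^3$.

## 4 Lower bounds via rigidity

This section outlines the proofs of Theorems 3.1 and 3.2. By Proposition 2.1, it suffices to bound the depth of a query forest that computes plurality.

We write $|x|$ for the number of ones in $x\in\{0,1\}^N$ and call $\{x:|x|=s\}$ *layer $s$*. The *degree* of a function on the cube is that of its multilinear expansion. A tree of depth $d$ computes a function of degree at most $d$.

**Proposition 4.1 (Rigidity of vote counts).** *There is an absolute constant $K_0$ such that the following holds. Let $K\ge K_0$, $N\ge 2K$ and $d,M\ge1$ be integers with*
$$Md\le K/10,\qquad d\le K/(10\log K).$$
*Let $G:\{0,1\}^N\to\mathbb Z$ have degree at most $d$, and suppose that:*

- *(i) $-1.2K\le G(x)\le0$ whenever $|x|\le K$;*
- *(ii) $G$ takes values in $[1-M,0]$ on layer $K$ and in $[1,M]$ on layer $K+1$;*
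- *(iii) for every $x$ with $|x|\le K/2$, some $x'$ obtained by changing a zero of $x$ to one satisfies $G(x)\le G(x')+M$.*

*Then $G(x)=|x|-K$ for all $x$.*

The idea is that $G$ takes at most $M$ values on each layer in (ii), so a polynomial in $G$ of degree $M$ vanishes there. Modulo a prime $p>Md$, it also vanishes $p$ layers further down. Conditions (i) and (iii) convert these congruences into inequalities. Each prime in $(0.7K,K]$ then supplies a root of the layer average of $G(x)-|x|+K$, and there are more such primes than the degree permits.

### 4.1 Two classes

We take $G$ to be the centered number of votes for class 1. On any input the trees make at most $Td$ queries in total, so there is a suitable coordinate that only $M=O(Td/n)$ of them read. Flipping it changes $G$ by at most $M$, which gives (ii) and (iii).

The condition $Md\le K/10$ holds up to depth of order $n/\sqrt T$. In that range, the vote count must rise by $n$ between the all-zeros and all-ones inputs. This requires $n$ trees.

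### 4.2 Many classes

We consider a random input on which about $n/K$ classes are tied with $K$ entries each, where $K$ is of order $\log^3 n$. Changing one entry can make any of these classes win, and there are fewer than $n$ votes to share among them. A swapping argument shows that, except with probability $2^{-3K}$, no class receives more than $1.2K$ votes.

For each class, we then vary only $2K$ entries. Each tree reads $O(\log n)$ of these entries, even when its depth is of order $n/K$. Proposition 4.1 therefore applies on a cube of polylogarithmic dimension. It shows that every class receives at least as many votes as it has entries, which again requires $n$ trees.

## 5 Size upper bound for lossy compression

The cost in Theorem 3.1 largely disappears when a small error is permitted. The next construction adapts the random partition used by Kulikov and Podolskii (2019) for randomized majority circuits.

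**Theorem 5.1 (Upper bound from allowing error).** *Let $T<n$ be odd positive integers and let $0<\delta<1$. For every two-class forest of $n$ trees of size at most $r$ and every distribution on inputs, there is a forest of $T$ trees with error at most $\delta$ in which each tree has size at most*
$$r^{\,\min\{n,\ 6144\,(n/T)^2\log(2n/\delta)\}}.$$

At $\delta=1/(12n)$, this exponent is within a factor $O(\log n)$ of the one in Theorem 3.3. For constant $r$, about half of the trees can be removed at polynomial cost with inverse polynomial error. By Theorem 3.1, removing just two of them without error can cost $2^{\Omega(\sqrt n)}$.

## 6 Theoretical limitations and future work

- *The exponent for two classes.* For $T=n-2$, we place the worst-case exponent between $\Omega(\sqrt n)$ and $n$. Our proof stops at the condition $Md\le K/10$. We conjecture that the exponent is linear.
- *The number of classes.* Theorem 3.2 uses almost linearly many classes, and its bound loses a factor $\log^3 n$ in the exponent. We do not know whether either feature is necessary.
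- *Constants and typical forests.* Theorems 3.1 and 3.2 are asymptotic, and their constants are not optimized. All the lower bounds concern the worst case. Forests fitted to data may be much easier to compress.

## References

- T. Akutsu, A. A. Melkman and A. Takasu (2023). On the trade-off between the number of nodes and the number of trees in a random forest. arXiv:2312.11540.
- L. Breiman (2001). Random forests. *Machine Learning* 45.
- G. Cohen, A. Shpilka and A. Tal (2017). On the degree of univariate polynomials over the integers. *Combinatorica* 37.
- Y. Emine, A. Forel, I. Malek and T. Vidal (2025). Free lunch in the forest: functionally-identical pruning of boosted tree ensembles. *AAAI*.
- C. Engels, M. Garg, K. Makino and A. Rao (2020). On expressing majority as a majority of majorities. *SIAM J. Discrete Math.* 34.
- J. von zur Gathen and J. R. Roche (1997). Polynomials with two values. *Combinatorica* 17.
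- G. Hegedűs (2010). Balancing sets of vectors. *Studia Sci. Math. Hungar.* 47.
- W. Hoeffding (1963). Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* 58.
- P. Hrubeš, S. Natarajan Ramamoorthy, A. Rao and A. Yehudayoff (2019). Lower bounds on balancing sets and depth-2 threshold circuits. *ICALP*.
- C. Komusiewicz, P. Kunz, F. Sommer and M. Sorge (2023). On computing optimal tree ensembles. *ICML*.
- A. S. Kulikov and V. V. Podolskii (2019). Computing majority by constant depth majority circuits with low fan-in gates. *Theory Comput. Syst.* 63.
- S. Kumano and T. Akutsu (2022). Comparison of the representational power of random forests, binary decision diagrams, and neural networks. *Neural Computation* 34.
- V. Lecomte, P. Ramakrishnan and L.-Y. Tan (2022). The composition complexity of majority. *CCC*.
- D. Margineantu and T. Dietterich (1997). Pruning adaptive boosting. *ICML*.
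- M. Minsky and S. Papert (1969). *Perceptrons*. MIT Press.
- N. Nisan and M. Szegedy (1994). On the degree of Boolean functions as real polynomials. *Comput. Complexity* 4.
- R. O'Donnell and R. Servedio (2007). Learning monotone decision trees in polynomial time. *SIAM J. Comput.* 37.
- T. Vidal and M. Schiffer (2020). Born-again tree ensembles. *ICML*.

## Appendix A: Proof of Proposition 2.1

Define a random restriction as follows, independently in each block. Choose the address uniformly, leave the addressed cell free, and fix all other cells uniformly. Also fix one encoding of each class.

Writing the encodings of $x_1,\dots,x_n$ into the free cells maps each $x\in\{0,\dots,C-1\}^n$ to a feature vector. On this vector, the address forest predicts the plurality of $x$.

Put $w=q/2$, and view each leaf $\lambda$ of the compressed forest as a conjunction of literals. Set $W_\lambda=0$ if the restriction falsifies one of these literals. Otherwise set $W_\lambda=w^{k}$, where $k$ is the number of free cells in which $\lambda$ has a literal. Then $W_\lambda$ is a product of independent factors, one per block. We check that each factor has expectation at most one.

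- If $\lambda$ has no literal in the block, the factor is one.
- If it has only address literals there, the expectation is at most $1/2$.
- Suppose it has literals in $u\ge1$ cells. The address points to one of these cells with probability $u/q$. Given such an address, the other $u-1$ cells are consistent with $\lambda$ with probability at most $2^{1-u}$. Given any other address, the block is consistent with probability at most $1/2$. The expectation is therefore at most $\frac12+\frac wq\,u2^{1-u}\le1$.

Thus $W=\sum_\lambda W_\lambda$ satisfies $\mathbb E W\le S$.

Each restricted tree is simulated by a query tree that reads $x_i$ when a bit of the $i$th free cell is first needed. The resulting query forest has depth at most $\log W/\log w$. Choosing a restriction with $W\le S$ proves part 1.

For part 2, let $\nu$ be the law of the feature vector when $x\sim\mu$ is independent of the restriction. The expected error of the query forest is then at most $\delta$. Its error exceeds $3\delta$ with probability at most $1/3$, and $W>3S$ with probability at most $1/3$. Some restriction avoids both events. ∎

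## Appendix B: Background

The facts in this appendix are known. We include short proofs of the three lemmas in the forms that we need.

We use Hoeffding's inequality for sampling without replacement (Hoeffding, 1963). If a list of numbers lies in an interval of length $\ell$, then the average of $m$ samples exceeds the average of the list by $t$ or more with probability at most $\exp(-2mt^2/\ell^2)$.

**Lemma B.1 (Symmetrization; Minsky and Papert, 1969).** *Let $P:\{0,1\}^N\to\mathbb R$ have degree at most $d$. Let $P_x(a,a')$ be the average of $P$ over the points obtained from $x$ by flipping $a$ ones and $a'$ zeros. Then $P_x$ agrees with a polynomial of total degree at most $d$. In particular, the average of $P$ on layer $s$ is a polynomial in $s$ of degree at most $d$.*

*Proof.* Expand $P$ in the indicators of which coordinates are flipped. A monomial involving $e$ ones and $e'$ zeros of $x$ has average $\binom ae\binom{a'}{e'}\big/\big(\binom{|x|}e\binom{N-|x|}{e'}\big)$. For the last statement, take $x=0$. ∎

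**Lemma B.2 (Vanishing modulo a prime; Hegedűs, 2010).** *Let $p$ be prime, and let $Q:\{0,1\}^N\to\mathbb Z$ have degree at most $D<p$. If $Q$ vanishes on layer $s$, where $p\le s\le N-D$, then $Q\equiv0\pmod p$ on layer $s-p$.*

*Proof.* Fix $y$ on layer $s-p$ and a set $A$ of $p+D$ zeros of $y$. For $B\subseteq A$, write $Q(y+\mathbf 1_B)=\sum_{I\subseteq B}a_I$. The coefficients $a_I$ are integers by Möbius inversion, and they vanish for $|I|>D$. Summing over all $B$ of size $p$ gives
$$0=\sum_{I\subseteq A,\ |I|\le D}a_I\binom{p+D-|I|}{D}.$$
For $1\le|I|\le D$, the $D$ consecutive factors in the numerator of the binomial coefficient include $p$, while $p\nmid D!$. For $I=\emptyset$, the binomial coefficient is $1$ modulo $p$. Hence $Q(y)=a_\emptyset\equiv0 \pmod p$. ∎

**Lemma B.3 (Bounded increments; cf. Nisan and Szegedy, 1994).** *Let $K\ge100j^2$ be even. If a real polynomial $g$ of degree at most $j$ satisfies $|g(a)|\le1.2K$ for $a=1,\dots,K/2$, then $|g(0)-g(1)|\le5j^2$.*

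*Proof.* Let $\Lambda$ be the maximum of $|g'|$ on $[0,K/2]$. On this interval, $|g|\le1.2K+\Lambda$. Markov's inequality for polynomials states that $\max|g'|\le(2j^2/\ell)\max|g|$ on an interval of length $\ell$. Therefore
$$\Lambda\le\frac{4j^2}K(1.2K+\Lambda)\le4.8j^2+\frac\Lambda{25},$$
which gives $\Lambda\le5j^2$. ∎

## Appendix C: Proof of Proposition 4.1

Put $h(x)=G(x)-|x|+K$, which has degree at most $d$. Let $\mathcal P$ be the set of primes in $(0.7K,K]$. The prime number theorem gives $|\mathcal P|=(0.3+o(1))K/\log K$, so $|\mathcal P|>2d$ when $K_0$ is large. Fix $p\in\mathcal P$, and note that $M\le Md\le K/10$.

*Step 1: $h\ge0$ on layer $K+1-p$.* By (ii), the function $\prod_{v=1}^M(G-v)$ vanishes on layer $K+1$. Its degree is at most $Md<p$, and $K+1\le N-Md$. Let $|y|=K+1-p$. Lemma B.2 gives $G(y)\equiv v\pmod p$ for some $v\in[1,M]$.

We have $v>0$ and $v-2p<-1.3K$, so (i) forces $G(y)=v-p$. Hence
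$$h(y)=v-1\ge0\qquad\text{and}\qquad G(y)\le M-p.\tag{1}$$

*Step 2: $h\le0$ on layer $K-p$.* Apply Lemma B.2 to $\prod_{v=1-M}^{0}(G-v)$, which vanishes on layer $K$. For $|y|=K-p$, it gives $G(y)\equiv v\pmod p$ for some $v\in[1-M,0]$. By (iii), (1) and $3M<p$,
$$G(y)\le2M-p<v.$$
Thus $G(y)\le v-p$, and so $h(y)\le v\le0$.

*Step 3: Conclusion.* By Lemma B.1, the layer averages of $h$ are given by a polynomial $H$ of degree at most $d$. Steps 1 and 2 show that $H$ has a root in $[K-p,K+1-p]$ for each $p\in\mathcal P$. These intervals are disjoint because the primes are odd. There are more than $d$ of them, so $H$ is identically zero.

On each layer $K+1-p$, the function $h$ is nonnegative and has average zero, so it vanishes there. The layer averages of $h^2$ are thus given by a polynomial of degree at most $2d$ with more than $2d$ roots. They all vanish, and hence $h$ is identically zero. ∎

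## Appendix D: Proof of Theorem 3.3

We prove this theorem before Theorem 3.1, whose proof uses the following lemma. The argument adapts the influence bound for decision trees of O'Donnell and Servedio (2007) to the two middle layers. Kulikov and Podolskii (2019) use the same distribution for threshold gates.

**Lemma D.1 (Depth on the middle layers).** *Let $n=2K+1$, and let $\mu$ be uniform on the union of layers $K$ and $K+1$. If a two-class query forest of $T$ trees and depth $d$ differs from majority with probability at most $1/(2T+4)$ under $\mu$, then $d\ge n^2/(n+4T^2)$.*

*Proof.* We may assume that $d<n$ and that every path reads exactly $d$ coordinates. Put $\sigma_i=2x_i-1$ and $\xi=\sum_i\sigma_i\in\{-1,1\}$. The vector $(\sigma_1,\dots,\sigma_n,-\xi)$ is uniform among sign vectors of length $n+1$ with sum zero.

Fix a tree, and let $s_k$ be the sum of the first $k$ signs that it reads. The conditional mean of $\xi$ after $k$ queries is $m_k=s_k/(n+1-k)$. The next sign $\sigma$ has conditional mean $-m_k$, and
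$$m_{k+1}-m_k=\frac{\sigma+m_k}{n-k}.$$
The numerator has conditional mean zero and variance at most one. Hence
$$\mathbb E\, m_d^2\le\sum_{k=0}^{d-1}\frac1{(n-k)^2}\le\frac1{n-d}-\frac1n.$$
The vote $\tau\in\{-1,1\}$ of the tree satisfies $\mathbb E[\xi\tau]=\mathbb E[m_d\tau]\le(\mathbb E\, m_d^2)^{1/2}$.

Let $U$ be the sum of the $T$ signed votes, minus one if $T$ is even. Then $U$ is odd, $|U|\le T+1$, and the forest predicts class 1 exactly when $U>0$. If the error is $\delta$, then $\mathbb E[\xi U]\ge1-\delta(T+2)\ge1/2$. Since $\mathbb E\xi=0$, we obtain
$$\frac1{4T^2}\le\frac1{n-d}-\frac1n,$$
which rearranges to the claim. ∎

*Proof of Theorem 3.3.* Let $q$ be the largest power of two with $2q\le r$. Then $q\ge4$ and
$$q/2\ge\max\{2,r/8\}\ge2^{3/4}(r/8)^{1/4}=r^{1/4}.\tag{2}$$
Take the forest $\mathfrak A(n,q,2)$, and let $\nu$ be the distribution that Proposition 2.1 associates with $\mu$. Suppose a forest of $T<n$ trees and size $S$ has error at most $1/(12n)$. Since $3/(12n)\le1/(2T+4)$, Proposition 2.1 and Lemma D.1 give $3S\ge(q/2)^{n^2/(n+4T^2)}$. The theorem follows from (2). ∎

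## Appendix E: Proof of Theorem 3.1

### E.1 Set-up

Write $n=2K+1$. We show that a query forest of $T<n$ trees that computes majority has depth $d>K/(5\sqrt T)$.

If $T<4\log^2K$, then Lemma D.1 gives $d\ge n/2$ for large $n$, which suffices. So let $T\ge4\log^2K$, and suppose that $d\le K/(5\sqrt T)$. Then $d\le K/(10\log K)$. Define
$$G(x)=V_1(x)-\lfloor T/2\rfloor,\qquad M=\lceil Td/K\rceil.$$
The function $G$ is integer-valued and has degree at most $d$. Moreover,
$$Md\le\frac{Td^2}K+d\le\frac K{25}+\frac K{10\log K}\le\frac K{10}.$$

### E.2 Verifying the rigidity conditions

The forest predicts class 1 exactly when $G\ge1$. Thus $G(x)\le0$ for $|x|\le K$, and $G(x)\ge1$ otherwise. Since $G\ge-\lfloor T/2\rfloor\ge-K$, condition (i) holds.

Fix $x$ and any set of at least $K$ coordinates. One of these coordinates is read on $x$ by at most $M$ trees. Flipping it leaves all other votes unchanged, so it changes $G$ by at most $M$.

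Taking this set to be the zeros of $x$ gives (iii), and also gives $G\ge1-M$ on layer $K$. Taking it to be the ones of $x$ gives $G\le M$ on layer $K+1$. This proves (ii).

### E.3 Conclusion

Proposition 4.1, with $N=n$, yields $G(x)=|x|-K$. Therefore
$$T\ge V_1(1,\dots,1)-V_1(0,\dots,0)=n,$$
a contradiction. Hence $d>K/(5\sqrt T)\ge n/(11\sqrt T)$.

Choose $q$ as in (2). By Proposition 2.1, every forest of $T<n$ trees equivalent to $\mathfrak A(n,q,2)$ has size at least $(q/2)^{n/(11\sqrt T)}\ge r^{n/(44\sqrt T)}$. ∎

## Appendix F: Proof of Theorem 3.2

### F.1 Set-up

Let $n$ be large, and put
$$j=\lceil3\log_2n\rceil,\qquad K=100j^3,\qquad C=\lfloor n/K\rfloor+2,\qquad\gamma=2^{-501}.$$
Suppose that a query forest of $T<n$ trees and depth $d\le\gamma n/K$ computes plurality. We derive a contradiction.

We generate inputs by labeling $n$ distinct *tokens* with classes and placing them in the $n$ positions by a uniformly random bijection. We use the following estimate twice.

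**Lemma F.1 (Finding tokens).** *Let $Y$ be a fixed set of tokens. An adaptive procedure that inspects at most $d\le n/2$ positions finds at least $k$ tokens of $Y$ with probability at most $(2d|Y|/n)^k$.*

*Proof.* Given the past, each new position contains a token of $Y$ with probability at most $|Y|/(n-d)\le2|Y|/n$. Take a union bound over the at most $d^k$ choices of $k$ inspections. ∎

### F.2 Upper bound on the votes of every class

Call a labeling of the tokens *admissible* if every class has at most $K$ tokens, and at least $0.999n$ tokens belong to classes with exactly $K$ tokens.

**Lemma F.2 (No class collects many votes).** *If $y$ is a random placement of an admissible labeling, then*
$$\mathbb P\{\max_cV_c(y)>1.2K\}\le2^{-3K}.$$

*Proof.* Put $R=1.2K$, which is an integer. Write $y^{i\to c}$ for $y$ with entry $i$ replaced by $c$.

*Step 1: Most inputs are spread.* Call $y$ *spread* if, for every position $i$ and class $c$, each tree run on $y^{i\to c}$ reads fewer than $K/100$ positions at which $y$ has label $c$. There are at most $n^3\le2^K$ choices of position, class and tree. By Lemma F.1,
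$$\mathbb P\{y\text{ is not spread}\}\le2^K(2\gamma)^{K/100}=2^{-4K}.\tag{3}$$

*Step 2: A statistic that is rarely large.* Let $m=300K$. Independently of $y$, choose distinct positions $i_1,i_1',\dots,i_m,i_m'$ uniformly at random. Obtain $y'$ by swapping the entries at $i_a$ and $i_a'$ for each $a$. Put $c_a=y'_{i_a}=y_{i_a'}$ and
$$Z=\frac1m\sum_{a=1}^m\min\{V_{c_a}(y'),R\}.$$

For each choice of positions, $y'$ is a uniformly random placement. Hence $y'$ is independent of the positions. Given $y'$, the positions $i_1,\dots,i_m$ are therefore a uniform sample without replacement. Since each class occupies at most $K$ positions,
$$\frac1n\sum_{i=1}^nV_{y'_i}(y')\le\frac{KT}n\le K.$$
Hoeffding's inequality gives
$$\mathbb P\{Z\ge1.1K\}\le e^{-m/72}\le e^{-4K}.\tag{4}$$

*Step 3: One large vote count makes the statistic large.* Fix a spread $y$ with $\max_cV_c(y)>R$, and a set $B$ of $R$ trees that cast the same vote on $y$. Fix $a$, and abbreviate $i=i_a$, $i'=i_a'$ and $c=c_a$.

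Let $E$ be the event that class $c$ has exactly $K$ entries in $y$, that $y_i\ne c$, and that no tree of $B$ reads position $i$ on $y$. This event depends only on $(i,c)$, and
$$\mathbb P(E\mid y)\ge0.999-\frac K{n-1}-\frac{Rd}n\ge0.99.$$

On $E$, class $c$ is the unique most frequent entry of $y^{i\to c}$, so the forest predicts $c$ there. The trees of $B$ still cast a common vote on this input. Hence at least $R$ trees vote for $c$ on $y^{i\to c}$. Choose a set $B'$ of $R$ such trees as a function of $(i,c)$.

Now condition also on a value of $(i,c)$ in $E$. The input $y'$ can differ from $y^{i\to c}$ only at $i'$ and at the other $2m-2$ swapped positions. Consider the path of a tree of $B'$ on $y^{i\to c}$.

- The position $i'$ is uniform among the $K$ positions labeled $c$ in $y$. Since $y$ is spread, the path reads $i'$ with probability at most $0.01$.
- The path reads one of the other swapped positions with probability at most $2md/(n-2)\le0.01$.

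Each tree of $B'$ thus votes for $c$ on $y'$ with probability at least $0.98$. Averaging over $a$ gives
$$\mathbb E[Z\mid y]\ge0.99\cdot0.98\,R\ge1.16K.$$
Since $Z\le1.2K$, it follows that $\mathbb P\{Z\ge1.1K\mid y\}\ge1/2$.

Combining this with (3) and (4) bounds the probability in the lemma by $2^{-4K}+2e^{-4K}\le2^{-3K}$. ∎

### F.3 A small cube for each class

Fix a *base labeling* in which each of the classes $0,\dots,C-3$ has $K$ tokens, class $C-2$ has $n\bmod K$ tokens, and class $C-1$ has none. Let $n_c$ be the number of tokens of class $c$.

For each $c\ne0$, fix a set $Y_c$ of $2K$ tokens that contains all tokens of class $c$ and none of class $0$. For $u\in\{0,1\}^{Y_c}$, modify the base labeling as follows:

- A token $a\in Y_c$ with $u_a=1$ receives label $c$.
- A token $a\in Y_c$ with $u_a=0$ and base label $c$ receives label $C-1$.
- Every other token keeps its base label.

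Use one random placement for all these labelings, and call the resulting inputs $x^{c,u}$.

In $x^{c,u}$, class $c$ has $|u|$ entries, class $0$ has $K$ entries, and every other class has at most $K$. The plurality is therefore $0$ if $|u|\le K$, and $c$ otherwise. When $|u|\le K$, the labeling is admissible, because at most $2K+3$ classes have fewer than $K$ tokens and $(2K+3)K\le0.001n$.

We claim that some placement has both of the following properties:

- **(a)** $V_0(x^{c,u})\le1.2K$ for all $c\ne0$ and all $u$ with $|u|\le K$.
- **(b)** For all $c\ne0$ and all $u$, every tree reads fewer than $j$ tokens of $Y_c$ on $x^{c,u}$.

By Lemma F.2, property (a) fails with probability at most $C\,2^{2K}2^{-3K}\le n2^{-K}$.

For (b), fix a class $c$, a tree and a string $\beta\in\{0,1\}^j$. Run the tree, giving the $k$th token of $Y_c$ that it meets the value $u_a=\beta_k$, and stop at the $j$th such token. By Lemma F.1, this run meets $j$ tokens of $Y_c$ with probability at most $(4\gamma)^j$. Any failure of (b) produces such a run for some class, tree and string. Thus (b) fails with probability at most $n^2(8\gamma)^j\le1/n$.

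The two failure probabilities sum to less than one, which proves the claim. Fix such a placement.

### F.4 Verifying the rigidity conditions

Fix $c\ne0$, and define on $\{0,1\}^{Y_c}$ the integer-valued function
$$G(u)=V_c(x^{c,u})-V_0(x^{c,u}).$$
By (b), its degree is at most $j$. We apply Proposition 4.1 with $N=2K$, degree bound $j$ and $M=10j^2$. Here $Mj=K/10$, and $j\le K/(10\log K)$ for large $n$.

If $|u|\le K$, the forest predicts $0$, so (a) gives $-1.2K\le G(u)\le0$. This is condition (i). If $|u|=K+1$, the forest predicts $c$, so $G(u)\ge1$.

For the remaining conditions, we apply Lemma B.3 to the averages $G_u(a,a')$ of Lemma B.1. In each application below, the values at $a=1,\dots,K/2$ are averages over layers at most $K$, so they are bounded by (i).

- Let $|u|=K+1$. Using $a\mapsto G_u(a,0)$, we get $G(u)\le G_u(1,0)+5j^2\le M$.
- Let $|u|=K$. Using $a\mapsto G_u(a,a)$ and then $a\mapsto G_u(a,1)$, we get
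$$G(u)\ge G_u(1,1)-5j^2\ge G_u(0,1)-10j^2\ge1-M.$$
- Let $|u|\le K/2$. Using $a\mapsto G_u(0,a)$, we get $G(u)\le G_u(0,1)+5j^2$. Some $u'$ in this average therefore satisfies $G(u)\le G(u')+M$.

Conditions (ii) and (iii) follow. Hence $G(u)=|u|-K$ for all $u$.

### F.5 Conclusion

Let $x$ be the input given by the base labeling. For each $c\ne0$, we have $x=x^{c,u}$ when $u$ is the indicator of the tokens of class $c$. Consequently,
$$V_c(x)-V_0(x)=n_c-K\qquad\text{for every class }c,$$
the case $c=0$ being trivial. Taking $c=C-1$ gives $V_0(x)\ge K$. It follows that $V_c(x)\ge n_c$ for every $c$. Summing over $c$ yields $T\ge n$, a contradiction.

Every query forest of fewer than $n$ trees that computes plurality therefore has depth greater than $\gamma n/K$.

Finally, let $q$ be the largest power of two with $q2^{\lceil\log_2C\rceil}\le r$. For large $n$, we have $C\le n/\log^3n\le n/8$, and so
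$$q/2>r/(8C)\ge r/n\ge\sqrt r.$$
By Proposition 2.1, every forest of fewer than $n$ trees equivalent to $\mathfrak A(n,q,C)$ has size at least $r^{\gamma n/(2K)}$. Since $K=O(\log^3n)$, the theorem follows. ∎

## Appendix G: Proof of Theorem 5.1

Put $L=\log(2n/\delta)$ and $m^*=T^2/(1024\,nL)$. If $m^*<1$, then the minimum in the theorem equals $n$, and $T$ copies of the stacked tree suffice. Otherwise, let $m$ be the largest odd integer that is at most $m^*$. Then $m^*/3\le m\le T/4$.

*Step 1: Construction.* Write $n=\sum_{i=1}^mn_i$ and $T=\sum_{i=1}^mT_i$, where the terms of each sum are odd and differ by at most two. Then
$$\frac n{2m}\le n_i\le\frac{2n}m,\qquad T_i\ge\frac T{2m}.$$
Partition the original trees uniformly at random into groups of sizes $n_1,\dots,n_m$. Let $s_i$ be the sum of the signed votes in group $i$, which is odd.

For each even $\ell$ with $|\ell|<T_i$, create a tree that evaluates group $i$ and votes $\operatorname{sign}(s_i-\ell)$. This gives $T_i$ trees, whose votes sum to $s_i$ clipped to $[-T_i,T_i]$. Each has size at most $r^{n_i}$, and $n_i\le\min\{n,\,6144(n/T)^2L\}$.

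*Step 2: Error.* Fix an input, and let $\bar s$ be the average signed vote of the original trees. By Hoeffding's inequality, we have $|s_i-n_i\bar s|<T/(16m)$ for every $i$, except with probability at most
$$2m\exp\left(-\frac{T^2}{1024\,mn}\right)\le2me^{-L}\le\delta.$$

Suppose these inequalities hold. If $|\bar s|\le T/(8n)$, then $|s_i|<T_i$ for all $i$, so no clipping occurs and the sum of the votes is preserved. If $|\bar s|>T/(8n)$, then every $s_i$ has the sign of $\bar s$. The prediction is preserved in both cases.

Averaging over the input distribution shows that some partition has error at most $\delta$. ∎
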